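# The price of double robustness: minimax inference for a counterfactual mean when either working model may be wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-robust methods aim to deliver valid inference for a treatment effect when either a propensity score model or an outcome model is correct, without knowing which. Existing theory suggests that this can be done at the root-$n$ rate whenever each model permits that rate on its own. We show that this is false, even for two linear models. Suppose that the inverse propensity score or the outcome mean is linear in $p=o(n/\log^2 n)$ covariates with $q\in[2,4]$ bounded moments. Under each model separately there are uniformly valid root-$n$ Wald intervals, with no sparsity assumption and no model for the other nuisance function. Over the union of the two models, the minimax rate is exactly
$$n^{-1/2}+(p^2/n^3)^{q/(q+4)},$$
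which can be nearly as slow as $n^{-1/3}$. Root-$n$ double-robust estimation is thus possible if and only if $p=O(n^{5/4-1/q})$. The rate is attained by a modified bias-reduced double-robust estimator, whose Wald interval is uniformly valid below this threshold. A polynomial loss also occurs for two fixed working models and a single covariate with density bounded above and below.

## 1 Introduction

Estimating the mean $E\{Y(1)\}$ of a counterfactual outcome from observational data requires adjustment for confounders. When these are many or continuous, some modelling is unavoidable (Robins and Ritov, 1997). One may adopt a model $\mathcal A$ for the propensity score or a model $\mathcal B$ for the outcome mean. Double-robust (DR) estimators use both, and are consistent on the union $\mathcal A\cup\mathcal B$ (Robins and Rotnitzky, 2001).

Inference demands more than consistency. Avagyan and Vansteelandt (2017) sought root-$n$ confidence intervals that are uniformly valid on the union when the models grow with the sample size. They obtained them by penalising the bias-reduced estimating equations of Vermeulen and Vansteelandt (2015), assuming that both fitted models have sparse limits; see also Tan (2020) and Smucler, Rotnitzky and Robins (2019). They closed by calling for procedures that remain reliable without such assumptions. There is an obvious necessary condition: each model must permit root-$n$ inference when it is known to be the correct one. How far their programme can go depends on whether this condition is also sufficient.

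Subsequent work points to an affirmative answer. Athey, Imbens and Wager (2018) obtained root-$n$ inference under a sparse outcome model alone, and Wang and Shah (2024) under a sparse propensity score model alone. Liu, Wang and Wang (2023) then attained the root-$n$ rate on the union at the same level of sparsity. For dense linear expansions, the higher-order estimators of Robins et al. (2008) and Liu et al. (2017) allow nearly $n$ regressors; see also Liu and Li (2023) and Liu et al. (2026). Bonvini et al. (2024), Gu et al. (2026) and Gu (2026) give upper and lower bounds for general learners. To our knowledge, none of this work exhibits a union that has a slower rate than both of its members.

In this article, we show that the condition is not sufficient, and we determine the exact loss for the classical pair of linear working models. The loss comes from subjects with high leverage. Such subjects are excluded by the condition $\sup_x\|x\|^2=O(p)$ of Liu et al. (2017), under which the root-$n$ part of our result is essentially theirs. What is new here is the separation between the union and its members, the minimax rate on the union, and an estimator that attains it.

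In Section 2, we introduce the estimator, state the main result and give the key parts of its proof. In Section 3, we show that the loss requires neither unbounded covariates nor models that change with $n$. Section 4 discusses open questions, and the Appendix contains two auxiliary lemmas.

## 2 Minimax Double-Robust Estimation

### 2.1 Background

We observe $n$ i.i.d. copies of $(X,A,AY)$, where $A$ is a binary treatment, $Y$ is an outcome and $X\in\mathbb R^p$ has first component 1. Write $\pi(X)=P(A=1\mid X)$ and $m(X)=E(Y\mid A=1,X)$. The target is $\mu_0=E\{m(X)\}$, which equals $E\{Y(1)\}$ under consistency and no unmeasured confounding.

Fix $\delta\in(0,1/4]$, $\kappa\ge2$ and $q\in[2,4]$. Let $\mathcal M$ consist of the laws satisfying

* **(C1)** $\delta\le\pi(X)\le1-\delta$ and $|Y|\le1$;
* **(C2)** $E(XX')\preceq\kappa I$ and $E\{XX'1(\|X\|^2\le\kappa p)\}\succeq I/\kappa$;
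* **(C3)** $E\|X\|^q\le\kappa p^{q/2}$.

Here $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the positive semidefinite order. Condition (C2) says that the design is well conditioned, with or without its outliers. Condition (C3) holds if each covariate has $q$th absolute moment at most $\kappa$. For $q=2$ it follows from (C2).

The working models are
$$\mathcal A=\{P\in\mathcal M:1/\pi(X)=\gamma'X\text{ for some }\gamma\},\qquad 
\mathcal B=\{P\in\mathcal M:m(X)=\beta'X\text{ for some }\beta\}.$$
In fixed dimension, this is the pair for which least squares imputation is double-robust (Robins et al., 2007; Kline, 2011). Neither model involves sparsity, and neither restricts the other nuisance function beyond (C1).

For a set of laws $\mathcal P$, the minimax risk is
$$R_n(\mathcal P)=\inf_{\tilde\mu}\sup_{P\in\mathcal P}E_P|\tilde\mu-\mu_0|,$$
where the infimum is over all estimators. Throughout Section 2, we assume $3\le p=o(n/\log^2n)$ and take $n$ sufficiently large. The constants denoted by $C$, or implicit in $\lesssim$ and $\asymp$, depend only on $\delta$, $\kappa$ and $q$. Put
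$$r_n=\Big(\frac{p^2}{n^3}\Big)^{q/(q+4)},\qquad M=\frac n{\log^2n},\qquad \epsilon_n=\frac pM+\frac Mn\to0 .$$

### 2.2 Proposal

We treat subjects with low and high leverage differently. With $\tau=p\,r_n^{-2/q}$, define
$$J=1(\|X\|^2\le M),\qquad S=1(M<\|X\|^2\le\tau).$$
We estimate $E\{Jm(X)\}$ and $E\{Sm(X)\}$ separately, and ignore the remaining subjects. Assume for simplicity that $n=6k$. Split the data into three folds of size $2k$, and let $\mathbb P_3$ denote the average over the third.

*Nuisance parameters.* Let $U(\gamma,\beta)=\beta'X+A\gamma'X(Y-\beta'X)$. The bias-reduction principle sets the mean gradient of $JU$ to zero:
$$E\{JX(1-A\gamma'X)\}=0,\qquad E\{JAX(Y-\beta'X)\}=0.\tag{1}$$
By (C1) and (C2), these equations have unique solutions $\gamma^*$ and $\beta^*$. Each equals the true coefficient when the corresponding model is correct.

We solve (1) by averaged stochastic approximation (Polyak and Juditsky, 1992). Starting from $\theta_0=0$, pass once through a fold using
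$$\theta_j=\theta_{j-1}+hJ_jX_j(R_j-A_jX_j'\theta_{j-1}),\qquad h=(\log n)^{3/2}/n,\tag{2}$$
and average $\theta_{k+1},\dots,\theta_{2k}$. The first fold with $R=1$ gives $\hat\gamma$. The second fold with $R=AY$ gives $\hat\beta$. The use of separate folds follows Newey and Robins (2018). We estimate $E\{Jm(X)\}$ by $\mathbb P_3\{JU(\hat\gamma,\hat\beta)\}$.

*Subjects with high leverage.* For $E\{Sm(X)\}$, we choose between a weighting estimator and an imputation estimator,
$$T_{\mathcal A}=\mathbb P_3(SAY\hat\gamma'X),\qquad T_{\mathcal B}=\mathbb P_3(S\hat\beta'X).$$
The choice is based on the estimating functions in (1), each taken in the direction of the other fit:
$$D_{\mathcal A}=\mathbb P_3\{S(1-A\hat\gamma'X)\hat\beta'X\},\qquad D_{\mathcal B}=\mathbb P_3\{SA(Y-\hat\beta'X)\hat\gamma'X\}.$$
Define the scales
$$\omega_0^2=\frac{\epsilon_n}n+r_n^2,\qquad 
\omega(\theta)^2=\omega_0^2+\frac1n\Big[\mathbb P_3\{S(\theta'X)^2\}+\|\mathbb P_3(SAXX')\theta\|^2\Big],$$
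and the scores
$$Q_{\mathcal A}=\frac{|D_{\mathcal A}|}{\omega(\hat\beta)}+\frac{\omega(\hat\gamma)}{\omega_0},\qquad 
Q_{\mathcal B}=\frac{|D_{\mathcal B}|}{\omega(\hat\gamma)}+\frac{\omega(\hat\beta)}{\omega_0}.$$
A model thus receives a large score if it violates its estimating equation or extrapolates wildly. Set $T=T_{\mathcal A}$ if $Q_{\mathcal A}\le Q_{\mathcal B}$, and $T=T_{\mathcal B}$ otherwise.

The proposed estimator $\hat\mu$ is the average of
$$\mathbb P_3\{JU(\hat\gamma,\hat\beta)\}+T$$
over the three cyclic rotations of the folds. It can be computed in $O(np)$ operations. An analyst who trusts $\mathcal A$ can instead take $\tau=\infty$ and $T=T_{\mathcal A}$. We call the result $\hat\mu_{\mathcal A}$, and define $\hat\mu_{\mathcal B}$ likewise. In all cases, $\hat\sigma^2$ is the sample variance of the $n$ out-of-fold values $J_iU_i(\hat\gamma,\hat\beta)$.

### 2.3 Asymptotic properties

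Our main result shows that $\hat\mu$ carries an error of order $r_n$ that $\hat\mu_{\mathcal A}$ and $\hat\mu_{\mathcal B}$ avoid under their own models. It also shows that no DR procedure can avoid this error. Note that $r_n=O(n^{-1/2})$ exactly when $p=O(n^{5/4-1/q})$. Write $\phi=JU(\gamma^*,\beta^*)$.

**Proposition 1.**

*(i) The minimax risks satisfy*
$$R_n(\mathcal A)\asymp R_n(\mathcal B)\asymp n^{-1/2},\qquad R_n(\mathcal A\cup\mathcal B)\asymp n^{-1/2}+r_n .$$
*Every interval with 95% coverage throughout $\mathcal A\cup\mathcal B$ has worst-case expected length $\gtrsim r_n$. The lower bounds hold even if the law of $X$ is known.*

*(ii) Uniformly over $\mathcal A\cup\mathcal B$,*
$$E\Big|\hat\mu-\mu_0-\frac1n\sum_{i=1}^n(\phi_i-E\phi)\Big|\lesssim\sqrt{\epsilon_n/n}+r_n .$$
*The same bound without the term $r_n$ holds for $\hat\mu_{\mathcal A}$ over $\mathcal A$, and for $\hat\mu_{\mathcal B}$ over $\mathcal B$.*

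*(iii) Restrict to laws with $\mathrm{Var}(Y\mid A=1,X)\ge\delta$, and let $z$ be the 0.975 quantile of the standard normal law. The coverage of $\hat\mu_{\mathcal A}\pm z\hat\sigma/\sqrt n$ tends to 95% uniformly over $\mathcal A$, and likewise for $\hat\mu_{\mathcal B}$ over $\mathcal B$. If $p=o(n^{5/4-1/q})$, the same is true of $\hat\mu\pm z\hat\sigma/\sqrt n$ over $\mathcal A\cup\mathcal B$.*

*Proof.* Steps 1–3 give the lower bound. They use Le Cam's method for two mixtures, which Robins et al. (2009) applied to this functional under smoothness assumptions. Here, one mixture lies in $\mathcal A$ and the other in $\mathcal B$. Steps 4 and 5 give the upper bounds.

**Step 1: two explanations of one observation.** Let $Y=\pm1$. For signs $s,t\in\{-1,1\}$, put $\pi_0(s)=(2+s/2)^{-1}$ and consider
$$\begin{aligned}
H_{\mathcal A}:&\quad \pi=\pi_0(s), & m&=\frac t2+\frac s{12}+\frac1{48};\\
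H_{\mathcal B}:&\quad \pi=\pi_0(s)+\frac{st}{12}, & m&=\frac t2 .
\end{aligned}\tag{3}$$
In both cases $\pi\in[1/4,3/4]$, $|m|\le2/3$ and $\pi m=t\pi_0(s)/2+s/24$. The pair $(A,AY)$ is determined by $AY\in\{-1,0,1\}$, whose probability mass functions $g_{\mathcal A}$ and $g_{\mathcal B}$ therefore satisfy
$$g_{\mathcal A},g_{\mathcal B}\ge\frac1{15},\qquad g_{\mathcal B}(y\mid s,t)-g_{\mathcal A}(y\mid s,t)=st\,\psi(y),\tag{4}$$
with $\psi(0)=-1/12$ and $\psi(\pm1)=1/24$. Distinguishing the two thus requires information about the *product* $st$. Yet for independent uniform signs, the mean of $m$ is $1/48$ under $H_{\mathcal A}$ and $0$ under $H_{\mathcal B}$.

**Step 2: embedding in the working models.** Let $d=\lfloor(p-1)/2\rfloor$, $L=r_n^{-1/q}>1$ and $\rho=cr_n$, where $c\le1/2$ is a small constant. Draw the following independently: labels $u,v$ uniform on $\{1,\dots,d\}$, uniform signs $\varepsilon_1,\varepsilon_2$, and a scale $\ell$ equal to $L$ with probability $\rho$ and to 1 otherwise. With $\mathbf e_u$ the $u$th unit row vector of $\mathbb R^d$, set
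$$X=(1,\ \ell\sqrt d\,\varepsilon_1\mathbf e_u,\ \ell\sqrt d\,\varepsilon_2\mathbf e_v)' .$$
If $p$ is even, append an independent uniform sign. Call a subject *ordinary* if $\ell=1$ and *rare* if $\ell=L$.

We have $\|X\|^2\le\ell^2p$ and $E\ell^2\le E\ell^q\le2$. Moreover, $E(XX')$ is diagonal with entries $1$ or $E\ell^2$, and $E(XX'\mid\ell=1)=I$. Hence (C2) and (C3) hold.

Given $a,b\in\{-1,1\}^d$, put $s=\varepsilon_1a_u$ and $t=\varepsilon_2b_v$. For ordinary subjects, let
$$1/\pi=2+s/(2L),\qquad m=t/(2L)$$
under both hypotheses. For rare subjects, use (3).

Under $H_{\mathcal A}$, the function $1/\pi=2+\ell s/(2L)$ is linear in $X$, so the law belongs to $\mathcal A$, and $\mu_0=\rho/48$. Under $H_{\mathcal B}$, the function $m=\ell t/(2L)$ is linear in $X$, so the law belongs to $\mathcal B$, and $\mu_0=0$. Let $\bar P_{\mathcal A}$ and $\bar P_{\mathcal B}$ be the laws of the sample when the entries of $a$ and $b$ are independent uniform signs.

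**Step 3: the mixtures are close.** Condition on all covariates and on the data of the ordinary subjects. These have the same law under both mixtures. Each ordinary treatment depends on one entry of $a$, and each ordinary outcome on one entry of $b$. The $2d$ signs therefore remain independent, with posterior means $\bar a_u,\bar b_v$ that are common to both hypotheses.

If a uniform sign is observed through a density $f_+$ or $f_-$, its posterior mean has second moment
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .\tag{5}$$
The right side is the squared Hellinger distance, which is subadditive over independent observations. Each ordinary subject with the relevant label contributes $O(L^{-2})$.

Let $n_u$ and $n_v'$ count the ordinary subjects with first label $u$ and second label $v$, respectively. Given the covariates, $\bar a_u^2$ has mean $\lesssim n_u/L^2$. Given also the ordinary treatments, which determine $\bar a_u$, the mean of $\bar b_v^2$ is $\lesssim n_v'/L^2$. Given which subjects are rare and their labels, $n_u$ and $n_v'$ are independent with means at most $n/d$. Under this last conditioning, it follows that
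$$E\bar a_u^2+E\bar b_v^2\lesssim\iota,\qquad E(\bar a_u^2\bar b_v^2)\lesssim\iota^2,\qquad\text{where }\iota=\frac n{dL^2}.\tag{6}$$

Form a bipartite multigraph with one edge $(u,v)$ for each rare subject, and put $N=n\rho$. Since $3q/(q+4)\ge1$, we have $N^3\le c^3p^2$. The probability of a repeated edge, or of three connected edges, is thus
$$\lesssim N^2/d^2+N^3/d^2\lesssim c^2 .$$
Outside this event, every component with an edge is a single edge or a path of two edges. Different components involve different signs, so their data are conditionally independent under either hypothesis.

For a single edge $(u,v)$, (4) shows that the two conditional mass functions differ by $O(|\bar a_u\bar b_v|)$. For a path with edges $(u,v)$ and $(u,v')$, write
$$g_{\mathcal B,1}g_{\mathcal B,2}-g_{\mathcal A,1}g_{\mathcal A,2}=(g_{\mathcal B,1}-g_{\mathcal A,1})g_{\mathcal B,2}+g_{\mathcal A,1}(g_{\mathcal B,2}-g_{\mathcal A,2}).$$
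The first term is $b_v$ times a bounded function of $(a_u,b_{v'})$, so its posterior mean is $O(|\bar b_v|)$. That of the second is $O(|\bar b_{v'}|)$. Paths that share their second label are handled in the same way.

All these mass functions are bounded below, so each squared Hellinger distance is at most a constant times the sum of squared differences. The expected numbers of single edges and of paths are $O(N)$ and $O(N^2/d)$. By (6), the expected sum of the squared Hellinger distances is
$$\lesssim N\iota^2+\frac{N^2}d\,\iota\le2N\iota^2\lesssim c\,\frac{n^3}{p^2}\,r_n^{1+4/q}=c .$$
Here we used $N/d=cnL^{-q}/d\le\iota$.

Total variation is at most Hellinger distance, so $\mathrm{TV}(\bar P_{\mathcal A},\bar P_{\mathcal B})\lesssim\sqrt c$. Choose $c$ to make it at most $0.1$. Every estimator then satisfies
$$E_{\bar P_{\mathcal A}}|\tilde\mu-\rho/48|+E_{\bar P_{\mathcal B}}|\tilde\mu|\ge0.9\,\rho/48 ,$$
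and hence $R_n(\mathcal A\cup\mathcal B)\gtrsim r_n$. An interval with uniform 95% coverage contains both $0$ and $\rho/48$ with $\bar P_{\mathcal B}$-probability at least $0.8$, which gives the bound on length.

The lower bounds of order $n^{-1/2}$ follow by comparing $m\equiv0$ with $m\equiv n^{-1/2}/2$, for $\pi\equiv1/2$ and $Y=\pm1$. Both laws lie in $\mathcal A\cap\mathcal B$.

**Step 4: the expansion.** Condition (C3) and the choice of $\tau$ give
$$P(\|X\|^2>\tau)\le\kappa r_n,\qquad E(S\|X\|^4)\le\kappa p^{q/2}\tau^{2-q/2}=\kappa n^3r_n^2 .\tag{7}$$
The ignored subjects thus contribute at most $\kappa r_n$ to $\mu_0$. By Markov's inequality, $ES\le E(1-J)\lesssim\epsilon_n$. For any scalar function $W$ of one observation, (C2) and the Cauchy–Schwarz inequality give
$$E\|\mathbb P_3(WX)\|^2\le\kappa EW^2+\frac3nE(W^2\|X\|^2).\tag{8}$$

Lemma 2 in the Appendix shows that $E\phi=E\{Jm(X)\}$, and that $\mathbb P_3\{JU(\hat\gamma,\hat\beta)-\phi\}$ has second moment $O(\epsilon_n/n)$. It gives the same bound for $T_{\mathcal A}-E\{Sm(X)\}$ under $\mathcal A$, and for $T_{\mathcal B}-E\{Sm(X)\}$ under $\mathcal B$. This proves (ii) for $\hat\mu_{\mathcal A}$ and $\hat\mu_{\mathcal B}$. For $\hat\mu$, it remains to bound the cost of selecting the wrong model.

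Suppose that $\mathcal A$ holds, and put $e=\hat\gamma-\gamma^*$. Lemma 1 gives $E(ee')\preceq CI/n$. Now
$$D_{\mathcal A}=\mathbb P_3\{S(1-A/\pi)\hat\beta'X\}-e'\,\mathbb P_3(SAXX')\hat\beta .$$
Given $\hat\beta$ and the covariates, the first term has second moment $\lesssim n^{-1}\mathbb P_3\{S(\hat\beta'X)^2\}$. Given the second and third folds, the second term has second moment $\lesssim n^{-1}\|\mathbb P_3(SAXX')\hat\beta\|^2$. Both quantities are summands of $\omega(\hat\beta)^2$, so $E\{D_{\mathcal A}^2/\omega(\hat\beta)^2\}\lesssim1$.

Next, $\gamma^{*\prime}X=1/\pi$ is bounded, so $E\{(\hat\gamma'X)^2\mid X\}\lesssim1+\|X\|^2/n$ for subjects in the third fold. Apply (8) conditionally on $\hat\gamma$, with $W=SA\hat\gamma'X$, and then use (7):
$$E\,\omega(\hat\gamma)^2\lesssim\omega_0^2+\frac1nE\big\{S(1+\|X\|^2/n)^2\big\}\lesssim\omega_0^2 .$$
Hence $EQ_{\mathcal A}^2\lesssim1$.

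Finally, $T_{\mathcal A}-T_{\mathcal B}=D_{\mathcal B}-D_{\mathcal A}$. If $T_{\mathcal B}$ is selected, then $Q_{\mathcal B}\le Q_{\mathcal A}$, and so
$$|T-T_{\mathcal A}|\le Q_{\mathcal A}\,\omega(\hat\beta)+Q_{\mathcal B}\,\omega(\hat\gamma)\le2Q_{\mathcal A}Q_{\mathcal B}\,\omega_0\le2Q_{\mathcal A}^2\,\omega_0 .$$
Thus $E|T-T_{\mathcal A}|\lesssim\omega_0$. Under $\mathcal B$, the same argument applied to
$$D_{\mathcal B}=\mathbb P_3\{SA(Y-m)\hat\gamma'X\}-(\hat\beta-\beta^*)'\,\mathbb P_3(SAXX')\hat\gamma$$
gives $E|T-T_{\mathcal B}|\lesssim\omega_0$. Averaging over the rotations proves (ii). The upper bounds in (i) follow because $E\phi^2\lesssim1$ by Lemma 2.

**Step 5: coverage.** The intercept component of (1) gives $E(JA\gamma^{*\prime}X)=EJ$. Therefore
$$\mathrm{Var}(\phi)\ge\delta E\{JA(\gamma^{*\prime}X)^2\}\ge\delta(EJ)^2\gtrsim1 .$$
By Lemma 2, $|\phi|\lesssim\sqrt M$. The Berry–Esseen bound for the standardised mean of the $\phi_i$ is then $O(\sqrt{M/n})=o(1)$. Their sample variance is uniformly consistent, because $E\phi^4/n\lesssim M/n$. So is $\hat\sigma^2$, because $E\{JU(\hat\gamma,\hat\beta)-\phi\}^2\lesssim\epsilon_n$ by Lemma 2. In each case covered by (iii), the remainder in (ii) is $o(n^{-1/2})$, and the claim follows. $\Box$

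The proof explains the role of the fourth moment. A fitted linear predictor at $x$ has variance of order $\|x\|^2/n$. An estimator that trusts one model uses one such predictor, so second moments suffice. To arbitrate between the models, one needs the product of two predictors, whose variance involves $\|x\|^4/n^2$. Identity (4) shows that this product cannot be circumvented.

### 2.4 Further properties

The threshold $n^{5/4-1/q}$ equals $n^{3/4}$ for two moments, $n^{11/12}$ for three and $n$ for four. With $q=2$ and $p=n^{0.9}$, for instance, either model yields precision $n^{-0.5}$, while their union yields only $n^{-0.4}$.

Below the threshold, $\hat\mu$ is also locally efficient. When both models hold, $\phi$ differs from the uncentred efficient influence function $m+A(Y-m)/\pi$ only on $\{J=0\}$, and hence by $o(1)$ in mean square.

Above the threshold, the difficulty is not that misspecification goes unnoticed. If $\sqrt n\,r_n\to\infty$, then under either mixture in Step 2, with probability at least $0.9-o(1)$, the estimator $\hat\mu_{\mathcal A}$ is near $\rho/48$ and $\hat\mu_{\mathcal B}$ is near 0. Their Wald intervals are then disjoint. The analyst sees that one model is wrong, but cannot tell which.

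The lower bound also holds for the logistic propensity score model of Avagyan and Vansteelandt (2017). In Step 2, take $\mathrm{logit}\,\pi=c_0+c_1s/L$ for ordinary subjects, where $c_0\pm c_1=\mathrm{logit}\,\pi_0(\pm1)$. Under $H_{\mathcal A}$, the logit is then $c_0+c_1\ell s/L$, which is linear in $X$, and Step 3 is unchanged. Their sparsity assumptions therefore cannot simply be dropped in this range of dimensions, whatever estimator is used.

## 3 Illustration

One may suspect that the loss is an artefact of unbounded covariates, or of letting the models change with $n$. The following example has neither feature. Let $\mathcal M_0$ consist of the laws under which $X\in[0,1]$ has a density with values in $[1/2,2]$, $\pi\in[1/4,3/4]$ and $|Y|\le1$.

**Proposition 2.** *There are models $\mathcal A_0,\mathcal B_0\subset\mathcal M_0$, not depending on $n$ and restricting only $\pi$ and only $m$ respectively, such that*
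$$R_n(\mathcal A_0)+R_n(\mathcal B_0)\lesssim n^{-1/2},\qquad R_n(\mathcal A_0\cup\mathcal B_0)\gtrsim n^{-5/11}.$$

*Proof.* For each level $K\in\{2,4,8,\dots\}$, put $d=K^{49}$ and reserve two families of intervals:

* $2d$ *ordinary* intervals, indexed by $u\le2d$, each of length $K^{-78}$;
* *rare* intervals of equal length and total length $K^{-40}$, indexed by $(u,u',v,v',\varepsilon_1,\varepsilon_2)$, where $u,v\le d<u',v'\le2d$ and $\varepsilon_1,\varepsilon_2$ are signs.

The lengths sum to less than 1, so the intervals can be taken disjoint. Each level has unknown signs $a,b\in\{-1,1\}^{2d}$. On a rare interval, put $s=\varepsilon_1a_ua_{u'}$ and $t=\varepsilon_2b_vb_{v'}$.

Model $\mathcal A_0$ specifies $\pi=(1+K^{-11}a_u)/2$ on ordinary interval $u$, $\pi=\pi_0(s)$ on rare intervals, and $\pi=1/2$ elsewhere. Model $\mathcal B_0$ specifies $m=K^{-11}b_u$, $m=t/2$ and $m=0$ on the same sets. Thus $1/\pi$ and $m$ are affine in one sign with slope $O(K^{-11})$ on ordinary intervals. On rare intervals, they are affine in a product of two signs.

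*Upper bounds.* Use half of the sample to estimate the signs at levels with $K^{80}\le n$. Under $\mathcal A_0$, take $K^{11}$ times the mean of $2A-1$ in the relevant ordinary interval. Under $\mathcal B_0$, take $K^{11}$ times the mean of $Y$ among the treated there. At the other levels, replace the signs by zero. Substitute into the affine expressions to obtain an estimate $\hat w$ of $1/\pi$, or $\hat m$ of $m$. Average $\hat w(X)AY$, or $\hat m(X)$, over the other half, and truncate to $[-1,1]$.

There are $O(n)$ retained ordinary intervals, and $nK^{-78}\ge n^{1/40}$ for each. By Chernoff's inequality, outside an event of probability $O(1/n)$, every interval mean uses $\gtrsim nK^{-78}$ subjects. Condition on the covariates of the first half, and under $\mathcal B_0$ also on its treatments. The estimated signs are then independent and unbiased, with variance $\lesssim V_K=K^{100}/n$.

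The omitted levels contribute mean absolute error $\lesssim\sum_{K^{80}>n}K^{-40}\lesssim n^{-1/2}$. Let $\Delta$ be the error of $\hat w$ or $\hat m$ on the retained levels. Expand it in the errors of the estimated signs and their pairwise products, which are mutually orthogonal. For any fixed $g$ with $|g|\le1$, this gives
$$E\Delta(X)^2\lesssim\sum_{K^{80}\le n}K^{-40}(V_K+V_K^2)\lesssim1,$$
$$E\Big(\int\Delta g\,dP_X\Big)^2\lesssim\sum_{K^{80}\le n}K^{-80}\Big(\frac{V_K}d+\frac{V_K^2}{d^2}\Big)\lesssim\frac1n .$$
The first bound controls the conditional variance of the final average. The second, with $g=\pi m$ or $g=1$, controls its conditional bias. Both risks are therefore $O(n^{-1/2})$.

*Lower bound.* Let $X$ be uniform. For a small constant $c$, take the smallest level $K$ with $n\le cK^{88}$. Fix the signs at all other levels, and draw those at level $K$ uniformly. Use (3) on the rare intervals of level $K$, and let both models hold everywhere else. This gives mixtures over $\mathcal A_0$ and $\mathcal B_0$ whose targets differ by $K^{-40}/48\gtrsim n^{-5/11}$.

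The expected number of rare subjects at this level is $N=nK^{-40}\le cK^{48}\le d/K$. Link two such subjects if they involve a common entry of $a$ or of $b$. The expected number of connected sets of 50 subjects is $\lesssim N(N/d)^{49}\le1/K$. The multigraphs with edges $\{u,u'\}$ and with edges $\{v,v'\}$ each have an expected number of cycles at most $\sum_{j\ge1}(N/d)^{2j}\to0$. With probability tending to one, all components thus have at most 49 subjects and both multigraphs are forests.

Condition on all covariates and on the data of all other subjects, and telescope within a component as in Step 3. By (4), the difference of the two mass functions is a linear combination of boundedly many monomials $\prod_{i\in F}s_i\prod_{i\in G}t_i$. The coefficients are bounded, and both $F$ and $G$ are non-empty. A forest with an edge has at least two leaves. Hence each monomial has posterior mean at most $|\bar a_u\bar a_{u'}\bar b_v\bar b_{v'}|$ in absolute value, for some $u\ne u'$ and $v\ne v'$.

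Apply (5) first to the $b$'s given the treatments, and then to the $a$'s. The number of subjects in an ordinary interval has fourth moment $\lesssim(nK^{-78})^4$, and each subject contributes $O(K^{-22})$ to (5). The above product therefore has second moment $\lesssim(nK^{-100})^4$. The mass functions of a component are at least $15^{-49}$, so the expected sum of squared Hellinger distances is
$$\lesssim N(nK^{-100})^4\le c^5 .$$
For small $c$ and large $n$, the total variation distance is at most $0.1$, and we conclude as in Step 3. $\Box$

## 4 Discussion

Using a second working model is often regarded as insurance that costs at most a constant factor in precision. We have shown that it can cost a power of the sample size. Conditions for DR inference must therefore concern the two models jointly: it is not enough that each supports root-$n$ inference. For linear working models, Proposition 1 gives the exact condition in terms of dimension and moments.

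Several questions remain open. For a logistic propensity score we have only the lower bound. Our moment condition concerns $\|X\|$, and we have not determined the rate when every standardised linear combination of the covariates has a bounded $q$th moment. The proposed estimator uses $q$, and its tuning was chosen for asymptotic analysis rather than for small samples. Finally, both of our examples restrict the covariate distribution. We do not know whether the loss can occur when each model permits root-$n$ estimation uniformly over all covariate distributions.

## Appendix: Auxiliary bounds

Put $H=E(JAXX')$ and $\lambda=\delta/\kappa$. Since $M\ge\kappa p$ for large $n$, we have $\lambda I\preceq H\preceq\kappa I$. For $R=1$ or $R=AY$, the solution of (1) is $\theta^*=H^{-1}E(JXR)$, so $\|\theta^*\|\le\sqrt\kappa/\lambda$. Let $\hat\theta$ be the average produced by (2). The first lemma uses a standard argument for averaged least squares recursions; see Jain et al. (2018).

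**Lemma 1.** *Under $\mathcal M$, $E\|\hat\theta-\theta^*\|^2\lesssim M/n$. If the corresponding working model is correct, then also $E\{(\hat\theta-\theta^*)(\hat\theta-\theta^*)'\}\preceq CI/n$.*

*Proof.* Let $e_j=\theta_j-\theta^*$ and $\xi=JX(R-AX'\theta^*)$, so that $E\xi=0$. Then
$$e_j=(I-hH)e_{j-1}+h\zeta_j,$$
where $\zeta_j$ is $\xi_j-J_jA_jX_jX_j'e_{j-1}$ minus its conditional mean given the past. With $\Sigma_j=E(e_je_j')$ and $\Xi=E(\xi\xi')$, it follows that
$$\Sigma_j\preceq(I-hH)\Sigma_{j-1}(I-hH)+2h^2\Xi+2h^2E\{J(X'\Sigma_{j-1}X)XX'\}.$$

Let $|\cdot|_*$ denote either the operator norm or the trace norm. In both cases, the last expectation has norm at most $\kappa M|\Sigma_{j-1}|_*$. Since $hM\to0$, for large $n$ we obtain
$$|\Sigma_j|_*\le(1-h\lambda)|\Sigma_{j-1}|_*+2h^2|\Xi|_* .$$
Also $(1-h\lambda)^k\le h$ for large $n$. Hence $|\Sigma_j|_*\lesssim h(1+|\Xi|_*)$ for $j\ge k$.

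For $i\le j$, we have $E(e_je_i')=(I-hH)^{j-i}\Sigma_i$. Summing the geometric series gives
$$\big|E\{(\hat\theta-\theta^*)(\hat\theta-\theta^*)'\}\big|_*\le\frac2{kh\lambda}\max_{j>k}|\Sigma_j|_*\lesssim\frac{1+|\Xi|_*}n .$$
In general, $\mathrm{tr}\,\Xi\le ME(R-AX'\theta^*)^2\lesssim M$. Under the correct model, $R-AX'\theta^*$ is bounded, so $\Xi\preceq CI$. $\Box$

**Lemma 2.** *Write $\hat\phi=JU(\hat\gamma,\hat\beta)$. Uniformly over $\mathcal A\cup\mathcal B$:*

*(a) $E\phi=E\{Jm(X)\}$, $E\phi^2\lesssim1$ and $|\phi|\lesssim\sqrt M$.*

*(b) For subjects in the third fold, $E(\hat\phi-\phi)^2\lesssim\epsilon_n$ and $E\{\mathbb P_3(\hat\phi-\phi)\}^2\lesssim\epsilon_n/n$.*

*(c) For every $\tau\le\infty$, $E[T_{\mathcal A}-E\{Sm(X)\}]^2\lesssim\epsilon_n/n$ under $\mathcal A$, and likewise for $T_{\mathcal B}$ under $\mathcal B$.*

*Proof.* (a) The identity follows by conditioning on $X$. Under $\mathcal A$, we have $|\phi|\lesssim J(1+|\beta^{*\prime}X|)$. Under $\mathcal B$, we have $|\phi|\lesssim J(1+|\gamma^{*\prime}X|)$. Now use $\|\theta^*\|\lesssim1$ and (C2).

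(b) Put $e=\hat\gamma-\gamma^*$ and $f=\hat\beta-\beta^*$, which are independent. Then
$$\begin{aligned}
U(\hat\gamma,\hat\beta)-U(\gamma^*,\beta^*)&=f'X(1-A\gamma^{*\prime}X)+Ae'X(Y-\hat\beta'X)\\
&=Ae'X(Y-\beta^{*\prime}X)+f'X(1-A\hat\gamma'X).
\end{aligned}$$
Under $\mathcal A$, use the first line. Its first term has second moment $\lesssim E\|f\|^2\lesssim M/n$. On $\{J=1\}$, Lemma 1 gives $E\{(e'X)^2\mid X\}\lesssim M/n$. As $E\|\hat\beta\|^2\lesssim1$, the second term times $J$ obeys the same bound. Under $\mathcal B$, use the second line in the same way.

By (1), the mean of $\hat\phi-\phi$ given $(e,f)$ is $-e'Hf$. One of $e$ and $f$ has second moment matrix $\preceq CI/n$, and the other has mean squared norm $\lesssim M/n$. Thus $E(e'Hf)^2\lesssim M/n^2$. Adding the expected conditional variance of the average, which is at most $3E(\hat\phi-\phi)^2/n$, proves (b).

(c) Under $\mathcal A$,
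$$T_{\mathcal A}=\mathbb P_3(SAY/\pi)+e'\,\mathbb P_3(SAYX).$$
The first term has mean $E\{Sm(X)\}$ and variance $\lesssim ES/n$. By Lemma 1 and (8), the second has second moment $\lesssim(ES+p/n)/n\lesssim\epsilon_n/n$. Under $\mathcal B$, argue likewise with $T_{\mathcal B}=\mathbb P_3(Sm)+f'\,\mathbb P_3(SX)$. $\Box$
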